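# The Price of Belief-Independent Macro-Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Macro-MCVI keeps the guarantees of Monte Carlo Value Iteration by hiding the agent's belief from its macro-actions. A macro-action may receive a parameter, and it summarizes what it has seen in a macro-observation. This paper determines how much value such an interface loses in the worst case. Consider a POMDP with $n\ge2$ states and given macro-actions, each of which returns one of $M$ macro-observations according to a rule selected by one of $K$ parameter values. For fixed $n$, fixed discount factor and bounded rewards, the worst-case loss of the best interface is

$$\Theta\Big(\max\Big\{(MK^{n+1})^{-\frac{2}{n^2-1}},\ (MK^{n-1})^{-\frac{2}{n^2-n}},\ M^{-\frac{2}{n-1}}\Big\}\Big).$$

Without a parameter, guaranteeing loss $\epsilon$ therefore takes $\Theta(\epsilon^{-(n^2-1)/2})$ macro-observations, against $\Theta(\epsilon^{-(n-1)/2})$ when the belief is available. The lower bound uses open-loop macro-actions of length at most $n^2$, over primitive action and observation sets that grow with the accuracy. The upper bound is an existence result and allows macro-actions of any length.

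## 1 Introduction

A partially observable Markov decision process (POMDP) models an agent that must act without knowing its state. Long horizons make such planning expensive, and macro-actions help by grouping many steps into one decision. They also create a difficulty. A long macro-action can produce a vast number of observation sequences, and the planner cannot branch on all of them. Each sequence must be compressed into a short report.

Lim, Hsu and Lee [8] added macro-actions to Monte Carlo Value Iteration (MCVI) [3]. They showed that belief-dependent macro-actions can make the value function discontinuous, and gave a sufficient condition that prevents this. A macro-action's behavior and report may depend on the history since it started and on observed variables that serve as parameters, but not on the belief. Their sampling error bound grows with the number of macro-observations. They leave the balance between this number and the value of the policy to the designer.

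We determine how good this balance can be. For a primitive action, an observation is described by a likelihood vector, which has $n-1$ degrees of freedom. During a macro-action the state moves while observations arrive, so its history is described by a matrix with $n^2-1$ degrees of freedom. We show that a report made without the belief must, in the worst case, pay for all of them.

Parameters remove this cost in two stages. At first, one bit passed to the macro-action replaces $n+1$ bits of its report. Later, it replaces $n-1$ bits. Once the parameter is as long as the report, even the exact belief improves the worst case by only a constant factor. Our lower and upper bounds match for all $K$ and $M$, up to constants that depend on $n$ and the discount factor. Throughout, the behavior of the macro-actions is given, and only their reports are designed.

## 2 Related Works

Hoey and Poupart [6] merge observations that lead to the same plan at the current belief, and MCVI has been extended to continuous observations by classifiers attached to policy graph nodes [2]. These methods tailor the compression to a belief.

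The closest quantitative results concern channel degrading. For a known distribution on $n$ inputs, reducing a channel to $M$ outputs loses $\Theta(M^{-2/(n-1)})$ mutual information in the worst case. The lower bound is due to Tal [14], and the upper bound to Kartowsky and Tal [7]. This is the analogue of our last term. The other two terms arise from a moving state and an unknown prior, and we know of no earlier counterpart. Two-message function computation has been studied for long blocks of independent instances [12], and quantization for computing smooth functions has been studied at high resolution [11]. Our problem concerns single instances and value functions that need not be smooth.

The upper bound uses ideas from geometry. Second-order approximation of convex sets goes back to Dudley [5]. We use Macbeath regions [9], and our Lemma 4(c) is an integral form of the volume-sensitive bound of Arya et al. [1]. The reweighting in Lemma 6 is adapted from range searching [4, 10].

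## 3 Planning with Macro-Action Interfaces

### 3.1 Traces and Reports

A POMDP has $n\ge2$ states, finite action and observation sets, rewards bounded by $R_{\max}$ in absolute value, and discount $\gamma\in(0,1)$. An observation depends on the action and the resulting state. Beliefs are row vectors, and $\mathbf 1$ is the all-ones column.

Let $\mathcal A$ be a finite set of macro-actions. Each takes at least one step. It selects actions and terminates according to its *trace*, the history since it started. A completed trace $h$ of $\mathbf a$, of length $k$, has the matrix

$$P_h(s,s')=\gamma^{k-1}\Pr(h,s'\mid s,\mathbf a).$$

These matrices are nonnegative, and $\sum_hP_h\mathbf 1\le\mathbf 1$. Let $\mathbf R(b,\mathbf a)$ be the expected discounted reward collected during $\mathbf a$. If complete traces are reported, the optimal value satisfies

$$V^*(b)=\max_{\mathbf a}Q^*(b,\mathbf a),\qquad Q^*(b,\mathbf a)=\mathbf R(b,\mathbf a)+\gamma\sum_hV^*(bP_h).$$

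Here $V^*$ is extended to $\mathbb R^n$ by $V^*(u)=\sup_\pi u\alpha_\pi$, where $\alpha_\pi$ is the $\alpha$-vector of a history-dependent policy $\pi$. This extension is *sublinear*, that is, convex and positively homogeneous.

A *$(K,M)$-interface* $\phi$ gives each macro-action $K$ maps $\phi_{\mathbf a,1},\dots,\phi_{\mathbf a,K}$ from traces to $\{1,\dots,M\}$. The policy chooses $\mathbf a$ and a parameter $j$, and learns only $\phi_{\mathbf a,j}(h)$. All information passed on to later decisions is thus counted in $M$.

The result is a partially observable semi-Markov decision process in the sense of [8], with $K|\mathcal A|$ macro-actions and $M$ macro-observations. On homogeneous functions, its backup operator is

$$H_\phi V(b)=\max_{\mathbf a,j}\Big\{\mathbf R(b,\mathbf a)+\gamma\sum_{m=1}^MV\Big(b\sum_{h:\,\phi_{\mathbf a,j}(h)=m}P_h\Big)\Big\}.\tag{1}$$

This operator is a $\gamma$-contraction in the supremum norm over beliefs, and its fixed point is the optimal value $V_\phi\le V^*$ [8, Lemma 1 and Theorem 1].

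### 3.2 The Trade-off

Put $d=n-1$, $d_2=n^2-n$, $d_3=n^2-1$, and

$$\Phi(K,M)=\max\big\{(MK^{d+2})^{-2/d_3},\ (MK^{d})^{-2/d_2},\ M^{-2/d}\big\}.$$

The letters $c$ and $C$ denote positive constants that depend only on $n$ and may change between occurrences. Complete proofs are in the supplementary material.

**Theorem 1** *For every $n\ge2$ and $\gamma\in(0,1)$ there is $c_{n,\gamma}>0$ with the following property. For all $K,M\ge1$, there are an $n$-state POMDP with $R_{\max}=1$, open-loop macro-actions of fixed lengths at most $n^2$, and a belief $b_0$, such that every $(K,M)$-interface satisfies*

$$V^*(b_0)-V_\phi(b_0)\ge c_{n,\gamma}\,\Phi(K,M).$$

*For given $n,\gamma,M$, one instance serves all $K\ge M$.*

**Theorem 2** *For every $n$-state POMDP, every $\mathcal A$ as above, and all $K,M\ge1$, some $(K,M)$-interface satisfies*

$$\sup_b\big(V^*(b)-V_\phi(b)\big)\le\frac{C R_{\max}}{(1-\gamma)^2}\,\Phi(K,M).$$

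Each term of $\Phi$ dominates in one range.

| Parameter values | Order of the loss | Report bits replaced by one parameter bit |
|---|---|---|
| $1\le K\le M^{1/(n+1)}$ | $(MK^{n+1})^{-2/(n^2-1)}$ | $n+1$ |
| $M^{1/(n+1)}\le K\le M$ | $(MK^{n-1})^{-2/(n^2-n)}$ | $n-1$ |
| $K\ge M$ | $M^{-2/(n-1)}$ | $0$ |

The terms have a simple interpretation. A trace maps the old belief to the new one by a projective map. Near a point, this map is determined by its value ($d$ numbers), its derivative ($d^2$ numbers) and its second-order part (only $d$ more). The parameter locates the old belief to within $r\approx K^{-1/d}$. To locate the new belief to within $\delta$, the report must give the three groups to accuracies $\delta$, $\delta/r$ and $\delta/r^2$. As $K$ grows, the third group becomes unnecessary, and then the second. The loss is of order $\delta^2$.

**Corollary 1** *Fix $n$, $\gamma$ and $R_{\max}=1$, and require worst-case loss at most $\epsilon$, with $\epsilon\to0$. For $K=1$, the least sufficient $M$ is $\Theta(\epsilon^{-(n^2-1)/2})$. Over all $K$, the least sufficient product $KM$ is $\Theta(\epsilon^{-(n-1)})$, attained with $K$ and $M$ both of order $\epsilon^{-(n-1)/2}$.*

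The product matters for Macro-MCVI. A backup simulates every macro-action, and the sample size prescribed by [8, Theorem 3] is proportional to $M$, up to logarithms. For a given policy graph and sampling accuracy, the prescribed work therefore scales with $KM$.

## 4 A Hard POMDP

### 4.1 Macro-action Construction

We first need a macro-action whose traces fill an open set of matrices. Let $e_s$ be the belief concentrated on state $s$. For stochastic matrices $T_1,\dots,T_\ell$ and $z=(z_1,\dots,z_\ell)\in(\mathbb R^n)^\ell$, define

$$P(z)=T_1(I+\operatorname{diag}z_1)\cdots T_\ell(I+\operatorname{diag}z_\ell).$$

**Lemma 1** *For $\ell=n^2-n+2$, there are invertible stochastic matrices $T_1,\dots,T_\ell$, with $T_\ell=\frac17I+\frac67\mathbf 1e_n$, such that the derivative of $z\mapsto P(z)$ at $0$ is onto $\mathbb R^{n\times n}$.*

Identify a belief with its first $d$ coordinates, and write $\tau(b,P)=bP/(bP\mathbf 1)$. Fix a closed cube $\mathcal C$ in the interior of the belief simplex on which state 1 has probability at least $2/3$. For an integer $N$, let $\mathcal C_N$ be the centers of its $N^d$ equal subcubes. Let $Z_N$ be the centers of the $N^n$ equal subcubes of $[-\frac12,\frac12]^n$. There are two kinds of macro-action.

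**Run:** Execute primitive actions $a_1,\dots,a_\ell$. Action $a_i$ has transition matrix $T_i$. In the new state $s'$, it emits $z_i\in Z_N$ with probability $N^{-n}(1+z_i(s'))$. The trace $z$ has matrix $\gamma^{\ell-1}N^{-n\ell}P(z)$.

**Guess $g$:** There is one such primitive action for each $g$ in
$$\mathcal G=\{\tau(x,P(z)):x\in\mathcal C_N,\ z\in Z_N^\ell\}.$$
It draws $x$ uniformly from $\mathcal C_N$, draws the new state from $x$, and emits $x$. Its transition and observation do not depend on $g$ or on the old state.

Let $\alpha_1$ be the indicator column of state 1, let $\alpha_2=\mathbf 1-\alpha_1$, and let $\bar x$ be the center of $\mathcal C$. With $\zeta=(1-\gamma)/12$, the rewards are

$$R(\cdot,a_1)=\alpha_1-\gamma^\ell P(0)\alpha_2,\qquad R(s,\text{guess }g)=\alpha_2(s)-\gamma\,\bar x\alpha_1-\zeta|e_s-g|^2,$$

and zero for $a_2,\dots,a_\ell$. They lie in $[-1,1]$. The initial belief is $b_0=e_n$. These rewards make it optimal to alternate between the two kinds of macro-action and, after each run, to guess the posterior.

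### 4.2 Estimating the Next Belief

The beliefs that share a parameter value may form an arbitrary set. The next lemma shows that no shape is substantially better than a ball. We write $|A|$ for volume. For $\theta=(u,L,\eta)\in\mathbb R^d\times\mathbb R^{d\times d}\times\mathbb R^d$, let

$$v_\theta(x)=u+xL-\langle\eta,x\rangle x.$$

**Lemma 2** *Let $x$ be uniform on a set $A\subseteq[0,1]^d$ of positive volume. The set of $\theta\in[-1,1]^{d_3}$ with $\mathbb E|v_\theta(x)|^2\le s^2$ has volume at most*

$$C\min\{s^d,\ s^{d_2}|A|^{-d},\ s^{d_3}|A|^{-(d+2)}\}.$$

**Lemma 3** *Let $x$ and $z$ be independent and uniform on $\mathcal C$ and $[-\frac12,\frac12]^{n\ell}$. For all measurable $j(x)\in\{1,\dots,K\}$, $\phi_j(z)\in\{1,\dots,M\}$ and $g(x,m)\in\mathbb R^d$,*

$$\mathbb E\,\big|\tau(x,P(z))-g\big(x,\phi_{j(x)}(z)\big)\big|^2\ge c\,\Phi(K,M).$$

Theorem 1 follows by charging this error to the first three decisions of the policy.

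## 5 An Optimal Interface

Let $W$ be sublinear and let $\Pi$ be a partition of a family of matrices $(P_h)$. The loss from reporting only the class of $h$ is

$$\operatorname{gap}_W(b,\Pi)=\sum_hW(bP_h)-\sum_{S\in\Pi}W\Big(b\sum_{h\in S}P_h\Big)\ge0.$$

It is a sum over classes, and it is unchanged when a linear function is added to $W$.

**Theorem 3** *Let $V$ be sublinear and 1-Lipschitz for the $\ell_1$ norm on $\mathbb R^n$. Let $(P_h)$ be countably many nonnegative matrices with $\sum_hP_h\mathbf 1\le\mathbf 1$. For $0<r\le1$ and $t\ge1$, the belief simplex can be covered by at most $Cr^{-d}$ cells with the following property. Each cell has a partition $\Pi$ into at most $C(r^{-d}t^{d_2}+t^{d_3})$ classes such that $\operatorname{gap}_V(b,\Pi)\le Cr^2/t^2$ at every belief $b$ in the cell.*

The parameter names a cell, and the report names a class. Two difficulties prevent the use of a plain grid. A value function has kinks, at which an error $\delta$ in the belief can cost order $\delta$ rather than $\delta^2$. Also, one partition must serve every belief in its cell. The proof adapts the cells and classes to the value function, and then uses reweighting to turn an average guarantee into a uniform one.

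For $n\ge3$, the same tools show that macro-actions of length one achieve the rate $M^{-2/(n-1)}$ with no parameter (Remark 1 in the supplement). The larger exponent is therefore a consequence of temporal abstraction.

## 6 Conclusions

We have determined the worst-case price of the condition under which Macro-MCVI inherits the guarantees of MCVI, when the macro-actions' behavior is given. Hiding the belief raises the dimension of the reporting problem from $n-1$ to $n^2-1$. To recover the better rate, the number of parameter values must be of the order of the number of reports, and this suffices.

The bounds do not determine the dependence on $\gamma$ or the growth of the constants with $n$. The optimal interface is built from $V^*$, so finding one efficiently from a simulator remains open.

# Supplementary Material

## A Proofs for the Lower Bound

**Proof of Lemma 1.** Let $E_{jk}$ be the matrix units. Take $T_1=I$, followed by one matrix $T_i=I+\xi(E_{jk}-E_{jj})$ for each ordered pair $j\ne k$, followed by $T_\ell$. For $0<\xi<1$, all are stochastic and invertible.

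Put $S_i=T_1\cdots T_i$. The image of the derivative is spanned by the matrices $S_iXS_i^{-1}P(0)$ with $X$ diagonal. Drop the invertible factor $P(0)$. The index $i=1$ gives all diagonal matrices. For the index $i$ belonging to $(j,k)$, the span contains

$$\xi^{-1}\big(S_iE_{kk}S_i^{-1}-S_{i-1}E_{kk}S_{i-1}^{-1}\big),$$

which tends to $E_{jk}$ as $\xi\to0$. For small $\xi$, the span is therefore $\mathbb R^{n\times n}$. ∎

**Proof of Lemma 2.** Let $p_1,\dots,p_k$ be an orthonormal basis of the polynomials of degree at most two, for the uniform distribution on $A$. By Markov's inequality, $A'=\{x\in A:\sum_ip_i(x)^2\le2k\}$ has volume at least $|A|/2$. By Cauchy–Schwarz, every $\theta$ in question satisfies $|v_\theta|\le Cs$ on $A'$.

Choose $x_0,\dots,x_d\in A'$ so that the absolute determinant $\Delta$ of the rows $(1,x_i)$ is at least half its supremum. By Cramer's rule, every point of $A'$ has barycentric coordinates $\beta_0,\dots,\beta_d\in[-2,2]$. The region with such coordinates has volume at most $4^d\Delta$. Its part with $|\beta_i|\le\kappa$, for a given $i$, has volume at most $4^d\kappa\Delta$. Hence $\Delta\ge c|A|$. Taking $\kappa=c|A|/\Delta$ with $c$ small, we also find $x_*\in A'$ whose coordinates satisfy $|\beta_i|\Delta\ge c|A|$ for all $i$.

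For fixed $(L,\eta)$, the bound at $x_0$ confines $u$ to volume $Cs^d$. This gives the first estimate.

For fixed $\eta$, the affine map $(u,L)\mapsto(v_\theta(x_i))_{i=0}^d$ has Jacobian $\Delta^d$. So $(u,L)$ is confined to volume $Cs^{d_2}\Delta^{-d}$, which gives the second estimate.

For the third, note that

$$v_\theta(x_*)-\sum_i\beta_iv_\theta(x_i)=\eta\Sigma,\qquad\Sigma=\sum_i\beta_i(x_i-x_*)^\top(x_i-x_*).$$

If $X$ has rows $(1,x_i-x_*)$, then $X^\top\operatorname{diag}(\beta)X$ is block diagonal with blocks $1$ and $\Sigma$. Thus $|\det\Sigma|=\Delta^2\prod_i|\beta_i|$. Since $|\eta\Sigma|\le Cs$, Fubini's theorem bounds the total volume by

$$\frac{Cs^{d_2}}{\Delta^d}\cdot\frac{s^d}{|\det\Sigma|}=\frac{Cs^{d_3}}{\Delta\prod_{i=0}^d(|\beta_i|\Delta)}\le\frac{Cs^{d_3}}{|A|^{d+2}}.\qquad∎$$

**Proof of Lemma 3.** In homogeneous coordinates $(1,x)$, a matrix near the identity is a positive multiple of a unique

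$$G_\theta=\begin{pmatrix}1&u\\ \eta^\top&I+L\end{pmatrix}.$$

This matrix moves $x$ to $x+v_\theta(x)/(1+\langle\eta,x\rangle)$. For $z,z'$ near $0$, let $\theta(z,z')$ represent $P(z')P(z)^{-1}$. Choose a ball $U$ around $0$, depending only on $n$, so small that the following hold for all $z,z'\in U$.

1. We have $\theta(z,z')\in[-1,1]^{d_3}$, and $G_{\theta(z,z')}$ maps $\mathcal C$ into the simplex with denominators in $[\frac12,2]$.
2. The map $\tau(\cdot,P(z))$ shrinks distances on the simplex by at most a constant factor. This holds because it is $C^1$-close to the invertible affine map $\tau(\cdot,P(0))$.
3. For fixed $z$ and uniform $z'\in U$, the density of $\theta(z,z')$ is at most $C$. Indeed, by Lemma 1 the derivative in $z'$ at $(0,0)$ is surjective. Appending suitable linear coordinates gives a diffeomorphism on $U$ whose Jacobian is bounded below, uniformly in $z$.

By the first two properties,

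$$|\tau(x,P(z'))-\tau(x,P(z))|\ge c\,|v_{\theta(z,z')}(x)|\qquad(x\in\mathcal C).\tag{2}$$

Fix a parameter $j$ whose preimage $A\subseteq\mathcal C$ has probability at least $1/(2K)$. Call $z\in U$ *accurate* if the squared error, averaged over $x\in A$, is at most $s^2$. If $z$ and $z'$ are accurate and have the same report, then (2) and the triangle inequality give $\mathbb E_{x\in A}|v_{\theta(z,z')}(x)|^2\le Cs^2$.

For each report that has an accurate point, fix one such $z$ and apply property 3 and Lemma 2. The accurate fraction of $U$ is at most

$$CM\min\{s^d,\ s^{d_2}K^d,\ s^{d_3}K^{d+2}\}.$$

For $s^2=c\,\Phi(K,M)$ with $c$ small, this is at most $1/2$. The parameters considered carry at least half the probability of $x$, and $U$ has constant probability. The claim follows. ∎

**Proof of Theorem 1.** After a guess, state 1 has posterior probability at least $2/3$. After a run it has probability at most $1/3$, since $T_\ell$ makes its odds at most $1/6$ and the last observation at most triples them.

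Suppose first that $\zeta$ were zero. Substitution then shows that $\max\{b\alpha_1,b\alpha_2\}$ solves the Bellman equation, with $Q^*(b,\text{run})=b\alpha_1$ and $Q^*(b,\text{guess }g)=b\alpha_2$. Restoring $\zeta$ lowers each $Q^*$ by an amount between $0$ and $2\zeta/(1-\gamma)=1/6$.

Call $V^*(b)-Q^*(b,\mathbf a)$ the *regret* of a decision. We obtain three bounds.

- A guess at a belief in $\mathcal C_N$ has regret at least $1/6$.
- A run at $b_0$ or at a belief in $\mathcal G$ has regret at least $1/6$.
- Guess $g$ at $b\in\mathcal G$ has regret at least $\zeta|b-g|^2$, by comparison with guess $b$. This quantity is at most $1/6$.

Telescoping the Bellman equation expresses the loss of any policy as its expected discounted sum of regrets, evaluated at the posteriors given complete traces. Take a deterministic optimal policy for the interface. If it starts with a run, it loses at least $1/6\ge\Phi/6$.

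Otherwise, the first macro-action produces a uniform $x\in\mathcal C_N$. The second decision is a function of $x$. If it is a run, the third decision is a function of $x$ and the run's report. Let $j(x)$ be the parameter of this run and $g(x,m)$ the subsequent guess. Where the policy chooses the other kind of macro-action, define them arbitrarily, with $g(x,m)\in\mathcal G$. By the three bounds, the loss is at least $\gamma^{\ell+1}\zeta$ times the expected squared error of $g$.

Every trace of the run has probability at least $2^{-\ell}N^{-n\ell}$. Therefore

$$V^*(b_0)-V_\phi(b_0)\ge\gamma^{\ell+1}\zeta\,2^{-\ell}\;\mathbb E\big|\tau(x,P(z))-g(x,\phi_{\text{run},j(x)}(z))\big|^2,$$

where $x$ and $z$ are now independent and uniform on their grids.

Extend $j$, $\phi$ and $g$ to the continuous cubes by rounding. Since $\tau(x,P(z))$ is $C$-Lipschitz, this changes the root mean square error by at most $C/N$. For $N=\lceil C\Phi^{-1/2}\rceil$ with $C$ large, Lemma 3 gives the bound. The instance depends on $K$ and $M$ only through $\Phi$, which is constant in $K$ for $K\ge M$. ∎

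## B Proofs for the Upper Bound

We use three standard facts in dimensions $k\le n^2$. The polar of a set $S$ is $S^\circ$.

- **(F1)** Every convex body $S$ satisfies $c\le|S|\,|(S-S)^\circ|\le C$. This follows from John's ellipsoid theorem.
- **(F2)** Every origin-symmetric convex body $B$ satisfies $\frac1k[-1,1]^k\subseteq B\subseteq[-1,1]^k$ in suitable linear coordinates. This follows from Auerbach's lemma.
- **(F3)** Every finite sublinear function is a limit, uniformly on bounded sets, of sublinear functions that are smooth away from the origin [13, Section 3.4].

### B.1 Covering a Convex Function

Write $\Delta f(y;v)=f(y+v)+f(y-v)-2f(y)$. For convex $f$, this is nonnegative, even and convex in $v$. It also bounds the height of $f(y+v)$ above any tangent plane at $y$.

Suppose that $f=f_0+|\cdot|^2$ with $f_0$ convex on $\mathbb R^k$, and define

$$B(y)=\{v:\Delta f(y;v)\le1\}.$$

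This is a symmetric convex body inside the unit ball, and $f_0$ is within $1$ of an affine function on $y+B(y)$. For a compact set $\Omega$, let $\Omega^+=\Omega+[-1,1]^k$.

**Lemma 4**

(a) *If $u\in\frac18B(y)$, then $\frac14B(y)\subseteq B(y+u)\subseteq4B(y)$.*

(b) *For $0<\kappa\le1$, at most $C\kappa^{-k}\int_{\Omega^+}|B(y)|^{-1}dy$ sets $y+\kappa B(y)$, with $y\in\Omega$, suffice to cover $\Omega$.*

(c) *$\int_\Omega|B(y)|^{-2}dy\le C\,|\partial f(\Omega^+)|$, where $\partial f$ is the subdifferential.*

(d) *If $\Omega$ lies in a box with sides $a_i$, and $f_0$ is $a_i$-Lipschitz in coordinate $i$, then the cover in (b) has at most $C\kappa^{-k}\prod_i(1+a_i)$ sets.*

**Proof.** (a) Let $u,v\in\frac12B(y)$. After subtracting a tangent at $y$, we have $f\ge0$ and $f(y+u\pm v)\le1$. Hence $\Delta f(y+u;v)\le2$, and $v/2\in B(y+u)$. This proves the first inclusion for all $u\in\frac12B(y)$. If $u\in\frac18B(y)$, then $-u\in\frac12B(y+u)$, and the same argument at $y+u$ gives the second.

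(b) Put $\kappa'=\kappa/17$, and take a maximal disjoint family of sets $y_i+\kappa'B(y_i)$ with $y_i\in\Omega$. By (a), each contributes at least $(\kappa'/4)^k$ to the integral. For any $y\in\Omega$, the set $y+\kappa'B(y)$ meets one of them. Applying (a) twice gives $B(y)\subseteq16B(y_i)$, so $y\in y_i+\kappa B(y_i)$.

(c) Consider the convex body

$$S(y)=\{p:f(x)\ge f(y)+\langle p,x-y\rangle-1\text{ for all }x\}.$$

We claim that $\frac12(S(y)-S(y))^\circ\subseteq B(y)$. Subtract a tangent so that $f\ge f(y)=0$ and $0\in S(y)$. Suppose that $v\in(S(y)-S(y))^\circ$ and $f(y+v)>1$. Choose $s\in(0,1)$ with $f(y+sv)=1$, and $p\in\partial f(y+sv)$. Then $a=\langle p,sv\rangle\ge1$.

Both $0$ and $1-a+\langle p,x-y\rangle$ lie below $f(x)$, so the latter divided by $a$ does too. Thus $p/a\in S(y)$. But $\langle p/a,v\rangle=1/s>1$, a contradiction. Therefore $f(y\pm v)\le1$, which proves the claim. By (F1), $|B(y)|^{-1}\le C|S(y)|$.

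Now $\int_\Omega|S(y)|^2dy$ is $2^k$ times the volume of

$$\{(y,p,w):y\in\Omega,\ p+w\in S(y),\ p-w\in S(y)\}.$$

For such a triple, $p\in S(y)$. So $y$ lies in the convex body $Y_p$ on which $f-\langle p,\cdot\rangle$ is within $1$ of its minimum. By strong convexity, the minimizer is within distance $1$ of $y$, so $p\in\partial f(\Omega^+)$. The conditions $p\pm w\in S(y)$ give $|\langle w,x-y\rangle|\le2$ for all $x\in Y_p$. Hence $w\in4(Y_p-Y_p)^\circ$. By (F1), the pairs $(y,w)$ for a fixed $p$ have volume at most $C$.

(d) By Cauchy–Schwarz and (c), the integral in (b) is at most $C(|\Omega^+|\,|\partial f(\Omega^{++})|)^{1/2}$. Both volumes are at most $C\prod_i(1+a_i)$. ∎

### B.2 Nearly Affine Belief Updates

For $0\le\rho\le n$, let $\mathcal X_\rho$ consist of the $n\times n$ matrices

$$X=\begin{pmatrix}1&u\\ \eta^\top&L\end{pmatrix}$$

in which the entries of $u$ and $L$ lie in $[-1,1]$ and those of $\eta$ lie in $[-\rho,\rho]$. In this subsection, $W$ is sublinear and 1-Lipschitz on $\mathbb R^n$, and $t\ge1$. Other constant Lipschitz bounds are handled by scaling.

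**Lemma 5** *Let $\nu$ be a finitely supported distribution on $[-1,1]^d$. Then $\mathcal X_\rho$ can be covered by at most $Ct^{d_2}(1+\rho t)^d$ convex sets of diameter at most $2/t$, on each of which $X\mapsto\mathbb E_{y\sim\nu}W((1,y)X)$ is within $C/t^2$ of an affine function.*

**Proof.** By (F3), we may assume that $W$ is smooth away from the origin and 2-Lipschitz, at the cost of an error $t^{-2}$. Use coordinates $q_1=t(u,L)$ and $q_2=t\eta$. Set

$$f(q)=t^2\,\mathbb E_\nu W((1,y)X)+|q|^2,\qquad\Omega=[-t,t]^{d_2}\times[-\rho t,\rho t]^d.$$

The first summand of $f$ is $Ct$-Lipschitz. The sets $q+B(q)$ have the required properties, so it remains to count them.

If $\rho+2/t>1/(2d)$, then $1+\rho t\ge ct$, and Lemma 4(d) suffices. Otherwise, the vector $w=(w_0,w')=(1,y)X$ satisfies $w_0\ge\frac12$ and $|w'|\le C$ throughout $\Omega^{++}$.

Let $B_1(q)$ and $B_2(q)$ be the sections of $B(q)$ by the two coordinate subspaces. They are the bodies associated with the corresponding restrictions of $f$, and $B\supseteq\frac12(B_1\times B_2)$. By Lemma 4(b) and Cauchy–Schwarz, the count is at most $C\sqrt{I_1I_2}$, where $I_i=\int_{\Omega^+}|B_i(q)|^{-2}dq$. Applying Lemma 4(c) to each slice, with a change of variables for $I_2$, gives

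$$I_1\le Ct^{d_2}(1+\rho t)^d,\qquad I_2\le C\int_{\Omega^{++}}\det\nabla^2_{q_2}f.\tag{3}$$

Let $W_{00}$ be the second derivative of $W$ in $w_0$, and $W''$ its Hessian in $w'$. Homogeneity gives $w\nabla^2W(w)=0$, and hence $w_0^2W_{00}=w'W''w'^\top$. Thus

$$\nabla^2_{q_2}f=2I+\mathbb E_\nu[W_{00}\,y^\top y],\qquad0\le W_{00}\le C\operatorname{tr}W''.$$

For a unit row vector $\omega\in\mathbb R^d$, consider the $d$-dimensional space of perturbations $L\mapsto L+\xi^\top\omega$, with $\xi\in\mathbb R^d$. The Hessian of $f$ along this space is

$$H_\omega=2I+\mathbb E_\nu[(\omega W''\omega^\top)\,y^\top y].$$

On each parallel slice of $\Omega^{++}$, the gradient of the restriction of $f$ is injective and has an image of diameter at most $Ct$. So $\det H_\omega$ integrates to at most $Ct^d$ on the slice. The slices are indexed by a set of volume at most $Ct^{d_2-d}(1+\rho t)^d$. Therefore

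$$\int_{\Omega^{++}}\det H_\omega\le Ct^{d_2}(1+\rho t)^d.\tag{4}$$

Let $\omega$ be uniform on the sphere. For positive semidefinite $A_1,\dots,A_k$ with $k\le d$,

$$\mathbb E_\omega\prod_i\omega A_i\omega^\top\ge c\prod_i\operatorname{tr}A_i.$$

Indeed, the left side is continuous and positive on the compact set where all traces equal one.

By Cauchy–Binet, $\det(2I+\sum_y\nu(y)a_y\,y^\top y)$ is a polynomial in the $a_y$ of degree at most $d$ with nonnegative coefficients. Comparing monomials gives $\det\nabla^2_{q_2}f\le C\,\mathbb E_\omega\det H_\omega$. With (3) and (4), this yields $I_2\le Ct^{d_2}(1+\rho t)^d$. ∎

**Lemma 6** *Let $(m_hX_h)$ be a countable family with $X_h\in\mathcal X_\rho$, $m_h\ge0$ and $\sum_hm_h\le m$. It has a partition $\Pi$ into at most $Ct^{d_2}(1+\rho t)^d$ classes such that $\operatorname{gap}_W((1,y),\Pi)\le Cm/t^2$ for every $y\in[-1,1]^d$.*

**Proof.** Let the integer $N=N(t)\ge t^2$ be the bound of Lemma 5, and put $\mu=m/(2N)$. Let $Y$ be a $t^{-2}$-net of the cube with $\ln|Y|\le Ct$. We extract classes until the remaining weight is at most $m/2$.

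Given a distribution $\nu$ on $Y$, one of the sets of Lemma 5 holds remaining weight greater than $\mu$. From it, extract either a single element of weight greater than $\mu$, or a finite class of weight in $(\mu,2\mu]$. A single element has gap zero. In the other case, the weighted mean of the class lies in the same convex set. In both cases the gap $g$ of the class satisfies

$$0\le g(y)\le g_0:=C\mu/t,\qquad\mathbb E_\nu g\le C\mu/t^2.$$

Let $G$ be the total gap of the classes extracted so far, and choose $\nu(y)\propto\exp(G(y)/g_0)$. Since $e^x\le1+2x$ on $[0,1]$, each extraction multiplies $\sum_{y\in Y}\exp(G(y)/g_0)$ by at most $1+C/t$. There are at most $N$ extractions, so

$$\max_YG\le g_0\big(\ln|Y|+CN/t\big)\le Cm/t^2.$$

As $G$ is $Cm$-Lipschitz, the bound extends to the cube.

Repeat this procedure on the remainder. Round $i\ge0$ uses the weight bound $2^{-i}m$ and $t_i=2^{-i/4}t$, as long as $t_i\ge1$. The numbers of classes and the gaps form convergent geometric series. The final remainder has weight at most $m/t^4$, and we make it one class. ∎

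Write $\|P\|$ for the sum of the entries of a nonnegative matrix.

**Corollary 2** *Let $V$ be as in Theorem 3. Nonnegative matrices with $\sum_h\|P_h\|\le m$ have a partition into at most $Ct^{d_3}$ classes with $\operatorname{gap}_V(b,\Pi)\le Cm/t^2$ for all $b\in[0,1]^n$.*

**Proof.** By homogeneity it suffices to treat beliefs. Write $b=\frac1n\mathbf 1^\top+\sum_{i\le d}y_i(e_i-e_n)$, with $|y_i|\le1$. Give an output vector $w$ the coordinates $(n\,w\mathbf 1,w_1,\dots,w_d)$. Then $bP_h=\|P_h\|(1,y)X_h$ with $X_h\in\mathcal X_n$, and Lemma 6 applies. ∎

**Remark 1.** For a macro-action of length one, $P_h=m_hT\operatorname{diag}(z_h)$, where $T$ is fixed, $z_h$ is a probability vector and $\sum_hm_h=n$. The function $z\mapsto\mathbb E_{b\sim\nu}V(bT\operatorname{diag}z)$ is convex and Lipschitz on a $d$-dimensional affine space. Lemma 4(d) then replaces Lemma 5, with $N(t)=\lceil Ct^d\rceil$. For $n\ge3$ we have $N(t)\ge t^2$, so the proof of Lemma 6 applies with a net of beliefs. It gives one partition into at most $M$ classes with gap at most $CM^{-2/d}$ at all beliefs.

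### B.3 Choosing the Parameters

The cells must respect both the kinks of the value function and the boundary of the simplex.

**Lemma 7** *Let $F$ be convex and 1-Lipschitz for the $\ell_1$ norm on $\mathbb R^n$, and let $0<r\le1$. The simplex can be covered by at most $Cr^{-d}$ cells $\{\bar b+yJ:y\in[-1,1]^d\}$, where $\bar b$ is a belief and $J$ is a $d\times n$ matrix, such that every $v=yJ$ with $y\in[-1,1]^d$ satisfies*

$$\Delta F(\bar b;64v)\le r^2,\qquad|v_i|\le Cr(\bar b_i+r^4)^{3/4}\quad(1\le i\le n).\tag{5}$$

**Proof.** By symmetry, it suffices to cover the beliefs with $b_n\ge1/n$, parametrized by their first $d$ coordinates. Cover $[0,1]$ by $[0,r^4]$ and the intervals $[\sigma,2\sigma]$ with $\sigma=2^kr^4<1$, $k\ge0$.

On a product of such intervals, with lengths $\sigma_i$, use coordinates $q_i=b_i/(r\sigma_i^{3/4})$ and take $f_0=F/r^2$. The side lengths and coordinate Lipschitz constants are at most $a_i=2\sigma_i^{1/4}/r$, and $a_i\ge2$. Apply Lemma 4(d), with $\kappa=1/(64d)$, to the beliefs under consideration in this product. Summing over products gives at most $C(\sum_\sigma\sigma^{1/4}/r)^d\le Cr^{-d}$ sets.

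By (F2), each $\kappa B$ lies in a centered parallelepiped contained in $B/64$. These parallelepipeds define the cells, and the first bound in (5) follows. For $i\le d$ we have $|v_i|\le r\sigma_i^{3/4}$ and $\sigma_i\le\bar b_i+r^4$. Finally, $|v_n|\le dr$ and $\bar b_n\ge1/n$. ∎

**Proof of Theorem 3.** The function $F(b)=\sum_hV(bP_h)$ satisfies the assumptions of Lemma 7. Fix one of its cells, and let $v$ range over the vectors $yJ$ with $y\in[-1,1]^d$. Put $m_h=\bar bP_h\mathbf 1$. When $m_h>0$, define

$$s_h=\frac1{m_h}\max_v\Delta V(\bar bP_h;64vP_h),\qquad\varepsilon_h=s_h+C_0r^2\frac{\|P_h\|}{m_h},$$

where $C_0\ge1$ is chosen below. Note that $\varepsilon_h\ge r^2$. Each maximum is attained at one of the $2^d$ vertices of the cell. So (5) and $\sum_h\|P_h\|\le n$ give

$$\sum_{h:\,m_h>0}m_h\varepsilon_h\le(2^d+C_0n)\,r^2.\tag{6}$$

*Exceptional traces.* Call $h$ exceptional if $m_h=0$ or $\varepsilon_h>1$. By (6), these traces have $\sum m_h\le Cr^2$. By (5), every belief in the cell satisfies $b_i\le\hat b_i:=C(\bar b_i+r^4)$. The matrices $\operatorname{diag}(\hat b)P_h$ of the exceptional traces therefore have total entry sum at most $Cr^2$. Corollary 2, applied at the vector $(b_i/\hat b_i)_i$, gives $Ct^{d_3}$ classes with gap at most $Cr^2/t^2$.

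*The remaining traces.* These satisfy $r^4\|P_h\|\le m_h$. By (5) and Hölder's inequality,

$$\|vP_h\|_1\le Cr\big(m_h+r^4\|P_h\|\big)^{3/4}\|P_h\|^{1/4}\le C\,C_0^{-1/4}\,m_h\,r^{1/2}\varepsilon_h^{1/4},$$

where $C$ does not depend on $C_0$. Choose $C_0$ so that

$$\frac{\|vP_h\|_1}{m_h}\le\frac{r^{1/2}\varepsilon_h^{1/4}}{128}\le\frac{\sqrt{\varepsilon_h}}{128}.\tag{7}$$

Let $\tau_h=\bar bP_h/m_h$, and write $vP_h/m_h=\lambda\tau_h+w$ with $w\mathbf 1=0$. Both $\lambda$ and $w$ are linear in $v$. By (7), $|\lambda|\le r^{1/2}\varepsilon_h^{1/4}/128$ and $\|w\|_1\le\sqrt{\varepsilon_h}/64$.

Let $V_h$ be $V$ minus a linear function tangent to it at $\tau_h$. Then $V_h$ is sublinear and nonnegative, and $V_h(\tau_h)=0$. Consequently $V_h(a\tau_h+x)$ is nonincreasing in $a$ for every $x$. Since $1\pm64\lambda\le2$,

$$s_h\ge\sum_\pm V_h\big((1\pm64\lambda)\tau_h\pm64w\big)\ge\sum_\pm V_h(2\tau_h\pm64w)=2\Delta V(\tau_h;32w).\tag{8}$$

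*Grouping.* Give $h$ the level $\varepsilon\in\{1,\frac12,\frac14,\dots\}$ with $\varepsilon/2<\varepsilon_h\le\varepsilon$. All levels are at least $r^2$. Work on the affine hull of the simplex, parametrized by the first $d$ coordinates, and let

$$B_\varepsilon(\tau)=\{x:\Delta V(\tau;x)+2|x|^2\le\varepsilon\}.$$

These are the bodies of Lemma 4 for $f_0=V/\varepsilon$, in coordinates divided by $\sqrt\varepsilon$. By Lemma 4(d), at most $C\varepsilon^{-d/2}$ regions $\bar\tau+\frac18B_\varepsilon(\bar\tau)$ cover the simplex. Group the traces of level $\varepsilon$ by a region that contains $\tau_h$.

Fix a group, and put $B=B_\varepsilon(\bar\tau)$. By (8) and the bound on $w$, we have $32w\in B_\varepsilon(\tau_h)$. Lemma 4(a) then gives $w\in\frac18B$. Hence

$$(\bar b+v)P_h=m_h\big[(1+\lambda)\bar\tau+(1+\lambda)(\tau_h-\bar\tau)+w\big]\tag{9}$$

lies in the closed convex cone over $\bar\tau+\frac12B$. So does every sum of these vectors within the group.

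*Rescaling a group.* Write vectors of $\mathbb R^n$ as $x_0\bar\tau+x'$ with $x'\mathbf 1=0$. By (F2), choose coordinates for $x'$ in which $\frac1d[-1,1]^d\subseteq B\subseteq[-1,1]^d$. In the coordinates $(x_0,x')$, equation (9) reads

$$(\bar b+yJ)P_h=m_h(1,y)X_h,\qquad X_h\in\mathcal X_\rho,\qquad\rho=r^{1/2}\varepsilon^{1/4}.$$

Subtract from $V$ a linear function tangent at $\bar\tau$, and divide by $\varepsilon$. The result $\tilde V$ takes values in $[0,1]$ on $\bar\tau+B$. Its tangent planes at points of $\bar\tau+\frac12B$ therefore have coefficients bounded by $C$. The supremum $W$ of their homogeneous extensions is sublinear and $C$-Lipschitz, and it equals $\tilde V$ on the cone above. On this group, $\operatorname{gap}_V=\varepsilon\operatorname{gap}_W$.

Lemma 6 now splits the group into at most $Ct^{d_2}(1+r^{1/2}\varepsilon^{1/4}t)^d$ classes. Their gap is at most $C\varepsilon t^{-2}\sum_{h\in\text{group}}m_h$ throughout the cell.

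*Summation.* By (6), the gaps add up to at most $Cr^2/t^2$. Summing over dyadic levels $\varepsilon\ge r^2$, the number of nonexceptional classes is at most

$$Ct^{d_2}\sum_\varepsilon\big(\varepsilon^{-d/2}+r^{d/2}\varepsilon^{-d/4}t^d\big)\le C\big(r^{-d}t^{d_2}+t^{d_3}\big).\qquad∎$$

### B.4 From Partitions to Values

**Proof of Theorem 2.** We may assume $R_{\max}>0$. The function $V=(1-\gamma)V^*/R_{\max}$ satisfies the assumptions of Theorem 3. Put $\delta=\Lambda\sqrt{\Phi(K,M)}$, where $\Lambda\ge1$ is a large constant depending only on $n$. By the definition of $\Phi$,

$$\max\{\delta^{-d},\ K^{-d}\delta^{-d_2},\ K^{-(d+2)}\delta^{-d_3}\}\le M/\Lambda.\tag{10}$$

For each macro-action, we find at most $K$ partitions, each with at most $M$ classes, such that at every belief one of them has gap at most $C\delta^2$. Let $C_1r^{-d}$ be the bound on the number of cells in Theorem 3.

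- If $\delta\ge1$, use a single class, whose gap is at most $2$.
- If $\delta<1$ and $K\le C_1$, use Corollary 2 with $t=1/\delta$. By (10), it needs at most $CM/\Lambda$ classes.
- Otherwise, use Theorem 3 with $r=\max\{\delta,(C_1/K)^{1/d}\}$ and $t=r/\delta$. There are at most $K$ cells. The number of classes is at most $C(r^{d^2}\delta^{-d_2}+r^{d_3}\delta^{-d_3})$, which by (10) is at most $CM/\Lambda$ for either value of $r$.

For large $\Lambda$, these partitions define a $(K,M)$-interface. By (1),

$$0\le V^*-H_\phi V^*\le\frac{CR_{\max}}{1-\gamma}\,\delta^2.$$

Contraction gives $\|V^*-V_\phi\|_\infty\le\|V^*-H_\phi V^*\|_\infty/(1-\gamma)$, which proves the theorem. ∎

**Proof of Corollary 1.** By Theorems 1 and 2, the worst-case loss is $\Theta(\Phi)$. Since $\Phi(1,M)=M^{-2/d_3}$, the first claim follows. If $\Phi=O(\epsilon)$, then $M=\Omega(\epsilon^{-d/2})$ and $MK^d=\Omega(\epsilon^{-d_2/2})$. Hence

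$$(KM)^d=M^{d-1}\cdot MK^d=\Omega(\epsilon^{-d^2}).$$

Conversely, $\Phi(M,M)=M^{-2/d}$, so $K=M=\Theta(\epsilon^{-d/2})$ suffices. ∎
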